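# Scheduled Discounting for Continuous Motion Planning with Temporal Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when maximizing a discounted return also maximizes the probability of a linear temporal logic (LTL) task in a Markov decision process (MDP) with continuous states and actions. Existing proofs need a finite model or a recurrence bound that holds for all policies. We remove both requirements by letting the two discount factors of the usual automaton-based reward depend on the number of accepting visits so far. For every Borel MDP, every LTL task and every $\varepsilon>0$, every policy that is optimal for a sufficiently patient schedule satisfies the task with probability within $\varepsilon$ of the supremum. If the action set is compact and the kernel is setwise continuous in the action, nothing else has to change, and the guarantee tolerates errors in the action-value function. In general, the return is also cut off outside a sequence of windows. Schedules are necessary. For any prescribed decay rate there is a compact, weakly continuous MDP in which a safety task can be met with probability close to one, yet every label-based return with that decay rate has an optimal policy that fails almost surely.

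## 1 Introduction

Motion planning under uncertainty is commonly posed on an MDP whose transition kernel is unknown. When the task is an LTL formula, reinforcement learning (RL) can be applied by converting the formula into an automaton and rewarding visits to its accepting sets. This is justified only if policies that maximize the return also satisfy the formula with nearly maximal probability.

Cai, Hasanbeig, Xiao, Abate and Kan [1] state such a guarantee for continuous state and action spaces. They use an embedded product MDP (EP-MDP) with two constant discount factors. Their Theorem 3 asserts that, as the factors tend to one, the optimal policy maximizes the satisfaction probability. The argument relies on the structure of finite Markov chains, and Section 6 shows that the conclusion fails on infinite spaces. There, an agent may be able to exchange a small present risk for a certain but very distant failure. Optimal policies can then fail almost surely even though the optimal *values* converge to the correct limit. We give a reward for which the guarantee holds, to any accuracy, on every Borel MDP.

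**Related works:** For finite MDPs, correct reward schemes are given in [2, 3], and the reward of [1] is adapted from [2]. Visited accepting sets are also tracked in [4]. Learning in the limit on finite MDPs is treated in [5, 6].

The closest results on general spaces are [7] and [8]. Let $O_\pi$ be the expected number of accepting visits under a policy $\pi$, conditional on that number being finite. Kazemi and Soudjani [7] prove convergence of the optimal values when $\sup_\pi O_\pi<\infty$. Voloshin, Verma and Yue [8] discount by $r$ at accepting states only, and bound the loss of an optimal policy by $2\log(1/r)\sup_\pi O_\pi$. They suggest that compactness and continuity might suffice for a guarantee. The recent work [9] certifies a given policy on a general space, which is a different question from optimality.

Several ingredients below are known. Approximating an objective from inside by imposing deadlines appears in [10] and, for Borel objectives, in [11]. Reading a discount as random termination is used in [3]. Our two continuity conditions and the value iteration argument follow Schäl [12]. Egoroff's and Lusin's theorems were used in place of continuity assumptions by Yu [13]. Flynn [14] gave an early counterexample separating discounted from long-run optimality on countable spaces.

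**Contributions:**

- Theorem 2, the main result, gives the guarantee for all Borel MDPs, all LTL formulas and all optimal policies. It assumes no recurrence, no transition density, no compactness of the state space and no bound on $O_\pi$.
- Theorem 3 extends the guarantee to approximately greedy policies when the kernel is setwise continuous in the action.
- Corollary 1 gives one sequence of rewards that works for almost every member of a family of models.
- Theorem 4 shows that no decay rate fixed in advance can work for label-based rewards. In particular, compact spaces and a weakly continuous kernel do not suffice for the rewards of [1, 2, 8].

The key step is Theorem 1: finite-horizon approximation is uniform over *all* nonincreasing weight sequences. We can therefore choose the discounting after the approximation rate is known, and make it decay much more slowly.

## 2 Preliminaries

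### 2.1 Continuous Labeled MDP

A labeled MDP is a tuple $\mathcal M=(S,A,p_S,\mu,\Pi,L)$. The spaces $S$ and $A$ are nonempty Borel subsets of Polish spaces, $p_S(\cdot\mid s,a)$ is a Borel transition kernel, and $\mu$ is the initial distribution. The set $\Pi$ of atomic propositions is finite, and the labeling $L:S\to\Sigma=2^\Pi$ is Borel.

Policies are Borel, and may be randomized and history dependent. We write $\Pr^\xi(\phi)$ for the probability that $L(s_0)L(s_1)\cdots$ satisfies $\phi$ under the policy $\xi$, and put
$$p^*=\sup_\xi \Pr{}^\xi(\phi).$$
The notation $\mathbb E[Y;E]$ means $\mathbb E[Y\mathbf 1_E]$.

### 2.2 LTL and Limit-Deterministic Generalized Büchi Automaton

We allow full LTL, including the next operator. The proofs apply to every $\omega$-regular property.

**Definition 1** (cf. [15]). A limit-deterministic generalized Büchi automaton (LDGBA) has a finite state set $Q=Q_N\sqcup Q_D$, an initial state $q_0$, a transition function $\delta:Q\times\Sigma\to Q$ that preserves $Q_D$, and accepting sets $F_1,\dots,F_f\subseteq Q_D$, where $f\ge1$. It also has $\epsilon$-transitions from $Q_N$ to $Q_D$, which we call *jumps*.

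For $q,e\in Q$, let $q[e]=e$ if there is a jump from $q$ to $e$, and $q[e]=q$ otherwise. A word $o_0o_1\cdots$ and a sequence of *requests* $e_0e_1\cdots$ determine the run
$$q_{t+1}=\delta(q_t[e_t],o_t).$$
The run is accepting if it visits each $F_i$ infinitely often. An LDGBA $\mathcal A_\phi$ for $\phi$ has an accepting run on exactly the words that satisfy $\phi$.

**Definition 2.** The jumps of $\mathcal A_\phi$ are *postponable* if every word satisfying $\phi$ has a map $j:Q\to Q$ with the following property. For all sufficiently large $n$, the run with $e_n=j(q_n)$ and $e_t=q_t$ for $t\ne n$ is accepting.

Every formula has such an automaton, by the following standard construction. Take a deterministic Rabin automaton for $\phi$ [16]. It accepts a word when, for some pair $(E_i,I_i)$, its run visits $E_i$ finitely often and $I_i$ infinitely often. Use this automaton as $Q_N$. Let $Q_D$ consist of a rejecting sink and one copy of the automaton for each pair. In copy $i$, redirect transitions entering $E_i$ to the sink, and put the states of $I_i$ into the single accepting set. Allow a jump from each state of $Q_N$ to each of its copies. For a word accepted by pair $i$, let $j$ send each state of $Q_N$ to its $i$th copy.

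From now on, $\mathcal A_\phi$ is any LDGBA for $\phi$ with postponable jumps. This includes every LDGBA for $\phi$ without jumps.

## 3 Problem Statement

On infinite spaces $p^*$ need not be attained (Section 6.3), so we ask for arbitrary accuracy.

**Problem 1.** Given $\mathcal M$, $\phi$ and $\varepsilon>0$, find a reward function and a discounting function with three properties:

1. The accumulated discount tends to zero uniformly over paths.
2. An optimal policy exists.
3. Every optimal policy satisfies $\phi$ with probability at least $p^*-\varepsilon$.

The first requirement makes the return uniformly approximable from finite episodes. The third concerns every optimal policy because we do not control which one an RL method returns.

## 4 Automaton Design

### 4.1 Counting Embedded Product MDP

We add a counter to the EP-MDP of [1]. We also refill the frontier as soon as it empties, and execute a jump together with a control action.

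**Definition 3.** The *counting EP-MDP* $\mathcal P$ has the state space $X$ of tuples $x=(s,q,T,k)$, where $s\in S$, $q\in Q$, $\emptyset\ne T\subseteq\{1,\dots,f\}$ and $k\in\{0,1,\dots\}$. We call $k$ the *stage* of $x$. With $I(q)=\{i:q\in F_i\}$, the state $x$ is *accepting* if $T\cap I(q)\ne\emptyset$.

Actions are pairs $u=(a,e)\in A\times Q$. The kernel $p(\cdot\mid x,u)$ draws $s'$ from $p_S(\cdot\mid s,a)$ and sets

- $q'=\delta(q[e],L(s))$;
- $T'=T\setminus I(q)$ if this set is nonempty, and $T'=\{1,\dots,f\}$ otherwise;
- $k'=k+1$ if $x$ is accepting, and $k'=k$ otherwise.

The initial state is $x_0=(s_0,q_0,\{1,\dots,f\},0)$ with $s_0\sim\mu$. A subscript $x$ on an expectation means that the process starts from $x$ instead.

### 4.2 Properties of the Counting EP-MDP

Let $\mathrm{Acc}$ be the event $k_t\to\infty$. It occurs exactly when the frontier is refilled infinitely often, that is, when the automaton run is accepting.

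A policy $\pi$ on $\mathcal P$ induces a policy on $\mathcal M$ with the same law of $(s_t,a_t)_{t\ge0}$, obtained by conditioning $a_t$ on $s_0,a_0,\dots,s_t$. Hence $\Pr^\pi(\mathrm{Acc})\le\Pr^\pi(\phi)\le p^*$.

**Lemma 1.** $\sup_\pi\Pr^\pi(\mathrm{Acc})=p^*$.

*Proof.* Fix a policy $\xi$ on $\mathcal M$ and order the finitely many maps $j:Q\to Q$. Partition the event that $\phi$ holds into Borel events $\Omega_j$, according to the first map that has the property in Definition 2. Let $j_n$ be the first maximizer of $\Pr^\xi(\Omega_j\mid s_0,a_0,\dots,s_n)$.

Let $\pi_n$ choose control actions as $\xi$ does, request $j_n(q_n)$ at time $n$, and request $q_t$ at every other time $t$. By Lévy's zero–one law, almost surely on $\Omega_j$ we have $j_n=j$ for all large $n$. The run produced by $\pi_n$ is then accepting for all large $n$. Fatou's lemma gives $\liminf_n\Pr^{\pi_n}(\mathrm{Acc})\ge\Pr^\xi(\phi)$. ∎

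## 5 Learning-based Control Synthesis

Section 5.1 defines the reward and Section 5.2 proves the main theorem. Sections 5.3 and 5.4 treat approximate optimization and unknown models.

### 5.1 Base Reward

We first describe the sets outside which the return is cut off.

**Definition 4.** Let $G\subseteq S\times A$ be Borel.

- $G$ is a *setwise window* if each section $G(s)$ is compact and $a\mapsto p_S(Y\mid s,a)$ is continuous on $G(s)$, for every $s$ and every Borel $Y\subseteq S$.
- $G$ is a *weak window* if it is compact and the restriction of $(s,a)\mapsto(L(s),p_S(\cdot\mid s,a))$ to $G$ is continuous. Here $\Sigma$ is discrete and measures carry the weak topology.

A *window system* $\mathcal G$ is a family of windows of one type, directed by inclusion, such that $\sup_{G\in\mathcal G}\nu(G)=1$ for every probability measure $\nu$ on $S\times A$.

**Lemma 2.**

(i) Every labeled MDP has a window system.

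(ii) Suppose that $A$ is an increasing union of compact sets $A_m$, and that $a\mapsto p_S(Y\mid s,a)$ is continuous for all $s$ and Borel $Y$. Then the sets $S\times A_m$ form a setwise window system. If $A$ is compact, so does the single set $S\times A$.

(iii) Suppose that $p_S$ is weakly continuous, and that $A$ and each $L^{-1}(\alpha)$ are increasing unions of compact sets $A_m$ and $S_{\alpha,m}$. Then the sets $(\bigcup_{\alpha\in\Sigma}S_{\alpha,m})\times A_m$ form a weak window system.

*Proof.* For (i), take all weak windows. The union of two is a weak window, because a map that is continuous on each of two closed sets is continuous on their union. The map in Definition 4 is Borel with values in a separable metrizable space, and every probability measure on $S\times A$ is tight. By Lusin's theorem, it is therefore continuous on compact sets of measure arbitrarily close to one.

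In (ii) and (iii), the listed sets increase to $S\times A$ and are windows. For (iii), note that $L$ is constant on each of the finitely many disjoint compact sets $S_{\alpha,m}$. ∎

The systems in (ii) and (iii) do not depend on the kernel. Fix any window system $\mathcal G$.

**Definition 5.** A *schedule* consists of numbers $\gamma_k,r_k\in(0,1)$ and windows $G_k\in\mathcal G$, for $k\ge0$, with $\prod_kr_k=0$. Its *weights* are $w_k=\prod_{i<k}r_i$, so $w_0=1$.

For $x=(s,q,T,k)$ and $u=(a,e)$, the reward $R$ and the discount $\Gamma$ are
$$
(R,\Gamma)(x,u)=\begin{cases}(1-r_k,\ r_k)&\text{if }(s,a)\in G_k\text{ and }x\text{ is accepting},\\ (0,\ \gamma_k)&\text{if }(s,a)\in G_k\text{ and }x\text{ is not accepting},\\ (0,\ 0)&\text{if }(s,a)\notin G_k.\end{cases}\tag{1}
$$
The expected return is
$$U^\pi(x)=\mathbb E^\pi_x\sum_{t\ge0}R(x_t,u_t)\prod_{i<t}\Gamma(x_i,u_i).$$
Write $U^\pi=\mathbb E\,U^\pi(x_0)$, and call $\pi$ *optimal* if it maximizes $U^\pi$. With $G_k=S\times A$, $r_k=r_F$ and $\gamma_k=\gamma_F$, equation (1) is the base reward of [1].

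For the analysis, let $g(x,u)$ equal $1$, $\gamma_k$ and $0$ in the three cases of (1). This function does not involve the $r_k$. If $k'$ is the stage of the successor, then
$$w_k\Gamma=g\,w_{k'},\qquad w_kR=g\,(w_k-w_{k'}).\tag{2}$$
Put $\Lambda_t=\prod_{i<t}g(x_i,u_i)$ and $\hat\gamma_n=\max_{k<n}\gamma_k$. A path from stage zero with $k_t<n$ has made at least $t-n$ non-accepting steps. Hence
$$k_t<n\quad\Longrightarrow\quad\Lambda_t\le\hat\gamma_n^{\,t-n}.\tag{3}$$
By (2), the accumulated discount is $w_{k_t}\Lambda_t$. This is at most $\max\{w_n,\hat\gamma_n^{\,t-n}\}$ for every $n\ge1$. So every schedule meets the first requirement of Problem 1.

Given the path, toss independent coins that declare an *interruption* at time $t$ with probability $1-g(x_t,u_t)$. The coins are not seen by the policy and do not affect the path. Let $\theta$ be the time of the first interruption and $K=k_\theta$ its stage. Set $w_K=0$ when $\theta=\infty$.

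The conditional probability of $\theta\ge t$ is $\Lambda_t$. It tends to zero on every path whose stage is bounded. Therefore
$$\Pr{}^\pi(\theta=\infty)\le\Pr{}^\pi(\mathrm{Acc})\le\Pr{}^\pi(\phi).\tag{4}$$

**Lemma 3.** For $x$ in stage $n$, we have $w_nU^\pi(x)=w_n-\mathbb E^\pi_x[w_K]$. In particular,
$$U^\pi=1-\mathbb E^\pi[w_K]\ge\Pr{}^\pi(\theta=\infty).$$

*Proof.* By (2) and the definition of $\theta$,
$$w_nU^\pi(x)=\mathbb E^\pi_x\sum_t(w_{k_t}-w_{k_{t+1}})\Lambda_{t+1},\qquad \mathbb E^\pi_x[w_K]=\mathbb E^\pi_x\sum_tw_{k_t}(\Lambda_t-\Lambda_{t+1}).$$
The two summands add up to $w_{k_t}\Lambda_t-w_{k_{t+1}}\Lambda_{t+1}$. This series telescopes to $w_n$, because on every path either $w_{k_t}\to0$ or $\Lambda_t\to0$. ∎

### 5.2 Optimality Guarantee

The first step chooses $\gamma_k$ and $G_k$ so that the successful paths of one good policy are rarely interrupted.

**Lemma 4.** For every $\kappa\in(0,1)$ there are a policy $\pi^\circ$, numbers $\underline\gamma_k\in(0,1)$ and windows $\underline G_k\in\mathcal G$ such that
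$$\Pr{}^{\pi^\circ}(\theta=\infty)\ge p^*-\kappa$$
whenever $\gamma_k\ge\underline\gamma_k$ and $G_k\supseteq\underline G_k$ for all $k$.

*Proof.* By Lemma 1, choose $\pi^\circ$ with $\Pr^{\pi^\circ}(\mathrm{Acc})\ge p^*-\kappa/4$. Put $\kappa_k=\kappa2^{-k-3}$, so that $\sum_k\kappa_k=\kappa/4$. Choose $t_k\ge1$, and then $\underline G_k$, such that
$$\Pr{}^{\pi^\circ}(\mathrm{Acc},\ \text{the stage at time }t_k\text{ is at most }k)\le\kappa_k,\qquad\sum_{t<t_k}\Pr{}^{\pi^\circ}\big((s_t,a_t)\notin\underline G_k\big)\le\kappa_k.$$
The second choice applies Definition 4 to the average of the laws of $(s_t,a_t)$, $t<t_k$. Set $\underline\gamma_k=1-\kappa_k/t_k$.

With probability at least $p^*-3\kappa/4$, every stage $k$ is spent at times before $t_k$ and inside $G_k$. On these paths, $\lim_t\Lambda_t\ge\prod_k\gamma_k^{t_k}\ge1-\kappa/4$. ∎

The second step prevents optimal policies from postponing failure. Let $\mathcal W$ be the set of *all* nonincreasing sequences in $[0,1]$, including those that do not tend to zero. For $w\in\mathcal W$, still with $w_K=0$ when $\theta=\infty$, define
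$$C(w,x)=\inf_\pi\mathbb E_x^\pi[w_K],\qquad C_t(w,x)=\inf_\pi\mathbb E_x^\pi[w_K;\theta<t].$$

**Theorem 1.** Fix the $\gamma_k$ and the $G_k$.

(a) For each $w\in\mathcal W$, the function $C(w,\cdot)$ is Borel, and one deterministic memoryless policy attains it from every state.

(b) The functions
$$\eta_t(x)=\sup_{w\in\mathcal W}\big(C(w,x)-C_t(w,x)\big)$$
are Borel and decrease to zero at every $x$.

*Proof.* See Appendix 8.1. ∎

Since $\mathbb E_x^\pi[w_K;\theta<t]\ge C_t(w,x)$, every policy satisfies
$$\mathbb E^\pi_x[w_K;\theta\ge t]\le\big(\mathbb E^\pi_x[w_K]-C(w,x)\big)+\eta_t(x).\tag{5}$$
For an optimal policy, late interruptions thus have a small weighted probability, at a rate that does not depend on the weights. The third step removes the weights from this estimate.

**Lemma 5.** Let $\kappa\in(0,1/2)$ and let $1\le N_0<N_1<\cdots$ be integers. There are $\underline r_k\in(0,1)$ with $\prod_k\underline r_k=0$, depending only on these data, such that the following holds. For every schedule with $r_k\ge\underline r_k$ for all $k$, and every policy $\pi$,
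$$\Pr{}^\pi(\phi)\ge U^\pi-\kappa-\sum_{j\ge0}2^{j+1}\,\mathbb E^\pi[w_K;\theta\ge N_j].\tag{6}$$

*Proof.* Define $\underline w$ by linear interpolation between
$$\underline w_0=1,\qquad\underline w_{N_0}=1-\kappa,\qquad\underline w_{N_{j+1}}=2^{-j-1}\quad(j\ge0).$$
This sequence decreases strictly to zero. Put $\underline r_k=\underline w_{k+1}/\underline w_k$. If $r_k\ge\underline r_k$ for all $k$, then $w\ge\underline w$. Since $K\le\theta$, we get $w_K\ge\underline w_\theta$ whenever $\theta<\infty$. Hence
$$\Pr{}^\pi(\theta<N_0)\le\mathbb E^\pi[w_K]+\kappa,\qquad\Pr{}^\pi(N_j\le\theta<N_{j+1})\le2^{j+1}\mathbb E^\pi[w_K;\theta\ge N_j].$$
Add these bounds, and apply (4) and Lemma 3. ∎

**Theorem 2 (main theorem).** Let $\mathcal M$ be any labeled MDP, $\mathcal G$ any window system for it, $\phi$ any LTL formula, and $\varepsilon\in(0,1)$. There are $\underline\gamma_k\in(0,1)$ and $\underline G_k\in\mathcal G$ with the following property.

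For every choice of $\gamma_k\in[\underline\gamma_k,1)$ and $G_k\in\mathcal G$ with $G_k\supseteq\underline G_k$, there are $\underline r_k\in(0,1)$ with $\prod_k\underline r_k=0$ such that, for every choice of $r_k\in[\underline r_k,1)$ with $\prod_kr_k=0$:

(a) a deterministic memoryless optimal policy on $\mathcal P$ exists;

(b) $|\max_\pi U^\pi-p^*|\le\varepsilon$;

(c) **every** optimal policy $\pi$ satisfies $\Pr^\pi(\phi)\ge p^*-\varepsilon$.

*Proof.* Put $\kappa=\varepsilon/3$ and take $\pi^\circ$, $\underline\gamma_k$ and $\underline G_k$ from Lemma 4. Fix $\gamma_k$ and $G_k$ as in the statement. By Theorem 1(b) and bounded convergence,
$$\beta_N:=\mathbb E\,\eta_N(x_0)\longrightarrow0.$$
These numbers do not depend on the $r_k$. Choose $1\le N_0<N_1<\cdots$ with $\beta_{N_j}\le\kappa4^{-j-1}$, and take $\underline r_k$ from Lemma 5.

Now let the $r_k$ be as in the statement, with weights $w$. Lemma 3 and Theorem 1(a) give (a). They also show that an optimal policy $\pi$ has $\mathbb E^\pi[w_K]=\mathbb E\,C(w,x_0)$. Integrating (5) therefore gives $\mathbb E^\pi[w_K;\theta\ge N]\le\beta_N$ for every $N$. So the sum in (6) is at most $\kappa$, and
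$$p^*\ \ge\ \Pr{}^\pi(\phi)\ \ge\ U^\pi-2\kappa\ \ge\ U^{\pi^\circ}-2\kappa\ \ge\ p^*-3\kappa.$$
The last inequality uses Lemmas 3 and 4. This proves (b) and (c). ∎

By Lemma 2(i), Theorem 2 solves Problem 1 for every labeled MDP. In the case of Lemma 2(ii) with $A$ compact, no cutoff occurs, and the reward depends only on $(q,T,k)$.

**Remark 1.** Potential-based shaping [17] can be added. For a bounded Borel $\Phi$, replacing $R(x,u)$ by $R(x,u)+\Gamma(x,u)\Phi(x')-\Phi(x)$ changes the return of each path by $-\Phi(x_0)$, because the accumulated discount vanishes. The optimal policies are unchanged.

### 5.3 Approximate Optimization

A small loss in $U^\pi$ alone gives no guarantee, since a policy can behave optimally for a long time and then abandon the task. We measure errors action by action instead. Let $U^*(x)=\max_\pi U^\pi(x)$, and put
$$\mathcal Q^*(x,u)=R(x,u)+\Gamma(x,u)\int U^*(x')\,p(dx'\mid x,u),\qquad\Delta(x,u)=U^*(x)-\mathcal Q^*(x,u).$$

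**Theorem 3.** Suppose that $\mathcal G$ is a setwise window system, and let $\zeta_k\ge0$ be summable. The $\underline r_k$ in Theorem 2 can be chosen so that the following also holds. If a policy $\pi$ almost surely satisfies $\Delta(x_t,u_t)\le(1-\gamma_{k_t})\zeta_{k_t}$ for all $t$, then
$$\Pr{}^\pi(\phi)\ge p^*-\varepsilon-\sum_k\zeta_k.$$

*Proof.* See Appendix 8.2. ∎

The theorem covers any policy that is greedy for a critic whose distance from $\mathcal Q^*$ in stage $k$ is at most $(1-\gamma_k)\zeta_k/2$. This tolerance does not involve the $r_k$.

### 5.4 Unknown Models

Like the threshold $\underline\gamma$ in [1], our thresholds depend on the MDP. Nevertheless, one sequence of rewards serves almost all members of a family.

Let $\mathcal M_z$, for $z$ in a Borel space $Z$, be labeled MDPs with common $S$, $A$ and $L$. Assume that their kernels and initial distributions are jointly Borel in $z$ and their other arguments. Let $p^*(z)$ be the supremum satisfaction probability in $\mathcal M_z$, and let $\nu$ be a probability measure on $Z$.

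**Corollary 1.** Suppose that one of the following holds:

- every $\mathcal M_z$ satisfies the hypotheses of Lemma 2(ii);
- $Z$ is compact, every $\mathcal M_z$ satisfies the hypotheses of Lemma 2(iii), and the kernel is weakly continuous in $(z,s,a)$.

Then there is a sequence of schedules, independent of $z$, such that for $\nu$-almost every $z$,
$$\inf\{\Pr{}^\pi_z(\phi):\ \pi\text{ is optimal in }\mathcal M_z\text{ for the }n\text{th schedule}\}\longrightarrow p^*(z).$$

*Proof.* Form one MDP with states $(z,s)$, in which $z$ is drawn from $\nu$ and never changes. The sets $Z\times G$, with $G$ from Lemma 2(ii) or (iii), form a window system for it.

We use a standard fact about Borel MDPs ([18], and [19] for general criteria). The value of a bounded Borel payoff is a universally measurable function of the initial state, and its integral against an initial distribution is the value for that distribution. Regard $z$ as an initial state from which $s_0$ is drawn. The combined MDP then has $p^*=\int p^*(z)\,\nu(dz)$.

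Apply the proof of Theorem 2 to this MDP with $\kappa=2^{-n-2}$, and use the thresholds themselves as the $n$th schedule. Let $U_n(z)$ be the optimal return in $\mathcal M_z$, and let $\beta_N(z)$ be the mean of $\eta_N$ under its initial distribution. By (5) and (6), every optimal policy of $\mathcal M_z$ satisfies
$$p^*(z)\ge\Pr{}_z^\pi(\phi)\ge y_n(z):=U_n(z)-\kappa-\sum_j2^{j+1}\beta_{N_j}(z).$$
The choices made in that proof give $\int y_n\,d\nu\ge p^*-3\kappa$. So the nonnegative functions $p^*(z)-y_n(z)$ have summable integrals, and tend to zero almost everywhere. ∎

## 6 Case Studies

We first list some systems covered by the results. We then show that the main features of Theorem 2 are necessary.

### 6.1 Noisy and Deterministic Systems

Let $A$ be compact. Theorems 2 and 3 apply with no cutoff, and with arbitrary Borel labels, in each of these cases:

- $A$ is finite, and the kernel is arbitrary.
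- $s'=\psi(s,a)+\omega$ on $\mathbb R^d$, where $\psi$ is Borel and continuous in $a$, and the noise $\omega$ has a density.
- An arbitrary Borel kernel is driven by the input $a+\omega\in\mathbb R^m$, where the actuator noise $\omega$ has a density.

In the last two cases, continuity in $a$ follows from the continuity of translation in $L^1$.

Lemma 2(iii) covers continuous deterministic dynamics on Euclidean spaces, such as discrete-time double integrators and cart-poles, when each proposition marks an open or a closed region. The windows then need only exclude thin strips along region boundaries and very distant states.

### 6.2 A Safety Task

A *label-based return* is a bounded Borel function of $(L(s_t),e_t)_{t\ge0}$, where the $e_t$ are auxiliary choices of the agent from a finite set. It has *tail* $O(b)$ if, for some constant $c$, its values on any two sequences that agree at times $0,\dots,t$ differ by at most $c\,b(t)$.

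This allows unlimited memory and rewards of either sign. The single choice $b(t)=1/\log(t+2)$ covers all geometric and all polynomial tails.

**Theorem 4.** Let $b(t)>0$ tend to zero and let $\varepsilon\in(0,1)$. There is an MDP with $S=[0,4]$, three actions and a weakly continuous kernel, in which $\phi=\square\,\mathtt{safe}$ has $p^*\ge1-\varepsilon$ and the following hold.

(a) Every label-based return with tail $O(b)$ has an optimal policy with $\Pr^\pi(\phi)=0$. This includes returns chosen with knowledge of the MDP.

(b) Use the two-state automaton for $\phi$ in (1), with $G_k=S\times A$ and any constants $r_k=r\in(0,1)$ and $\gamma_k=\gamma\in(0,1]$. Then every optimal policy has $\Pr^\pi(\phi)=0$.

*Proof.* Put $\lambda_n=\varepsilon2^{-n-1}$. Choose integers $h(n)\ge n^2+n+1$ with
$$b(h(n))\le2^{-n}\prod_{i\le n}\lambda_i.\tag{7}$$
A state is safe if it is at least $1$. Let $m_n=1+2^{-n}$ for $n\ge0$, let $d_j=3+2^{1-j}$ for $j\ge1$, and let $d_0=0$. The process starts at $m_0$. The state $0$ is absorbing, and every action takes $d_j$ to $d_{j-1}$ for $j\ge1$. At $m_n$:

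- *go* leads to $0$ with probability $\lambda_n$, and to $m_{n+1}$ otherwise;
- *quit* leads to $0$;
- *stall* leads to $d_{h(n)-n}$.

Make $3$ absorbing, and let the three actions take $1$ to $1$, $0$ and $3$ respectively. The kernel is now weakly continuous on a closed subset of $[0,4]$. Extend it by linear interpolation across the gaps. The added states are unreachable.

Always playing *go* shows that $p^*\ge\prod_n(1-\lambda_n)\ge1-\varepsilon$. Let $\tau$ be the last safe time, with $\tau=\infty$ if $\phi$ holds. Moving from $m_n$ to $0$ gives $\tau=n$, and stalling at $m_n$ gives $\tau=h(n)$.

(a) There are finitely many reachable histories of each length. Hence the deterministic policies form a compact space, on which the expected return is continuous by the tail bound. Randomized policies are mixtures of deterministic ones, so a deterministic optimal policy $\pi$ exists. If it ever quits or stalls at a state $m_n$, we are done. Suppose that it always plays *go*.

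Under $\pi$, each label prefix possible in this MDP arises from exactly one history. So the auxiliary choices of $\pi$ are a function of the label prefix. Keep this function fixed. The return is then a number $D_\tau$ depending only on $\tau$. The loss $\ell_n=D_\infty-D_n$ satisfies $|\ell_n|\le c\,b(n)$. Let $v_n$ be the expected loss of $\pi$, given that $m_n$ is reached. Then
$$v_n=\lambda_n\ell_n+(1-\lambda_n)v_{n+1},\qquad v_n\to0.$$
If $\ell_n\le v_n$ or $\ell_{h(n)}\le v_n$ for some $n$, then quitting or stalling at $m_n$ gives an optimal policy that fails surely. It remains to exclude the case in which $v_n<\ell_n$ and $v_n<\ell_{h(n)}$ for all $n$.

In that case, the first inequality and the recursion give $v_n>v_{n+1}$. Hence $v_n>0$ and $\ell_n>0$ for all $n$, and
$$\ell_{h(n)}>v_n>\lambda_n\ell_n.$$
Put $n_0=0$ and $n_{j+1}=h(n_j)$. Iterating this inequality and using (7), we obtain
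$$\ell_0\prod_{i\le n_j}\lambda_i\ \le\ \ell_0\prod_{i\le j}\lambda_{n_i}\ <\ \ell_{n_{j+1}}\ \le\ c\,2^{-n_j}\prod_{i\le n_j}\lambda_i.$$
For large $j$ this contradicts $\ell_0>0$.

(b) The return is $1-r^{\tau+2}$. At $m_n$, *go* has expected loss at least $\lambda_nr^{n+2}$, while *stall* has loss $r^{h(n)+2}$. For large $n$ the second is strictly smaller, since $h(n)-n>n^2$. An optimal policy therefore reaches $m_{n+1}$ with probability zero, and fails almost surely. ∎

The proof of (b) is unchanged if the action set is the simplex of mixtures of the three actions. So Theorem 2 of [1], which promises a positive satisfaction probability for large constant discount factors, fails for continuous states and actions. With $\gamma=1$, part (b) covers the reward of [8].

For label-based rewards, part (a) also shows that "almost every" cannot be replaced by "every" in Corollary 1. The MDPs above form a Borel family indexed by $h$. Given a sequence of returns with tails $O(b_n)$, where $0<b_n\le1$ and $b_n(t)\to0$, take $b=\sum_n2^{-n}b_n$. One member of the family then defeats them all.

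### 6.3 Surveillance Tasks

Let $\phi=\square\lozenge\,\mathtt{goal}$, with the two-state automaton that remembers whether the last state was a goal. No cutoff is used.

**The order of the choices cannot be reversed.** Consider a countable MDP with two actions at its initial state, which is not a goal. The first leads with equal probabilities to an absorbing goal and an absorbing non-goal. The second enters an infinite ray of non-goal states. At the $n$th state of the ray, the agent may continue, or turn onto a path of $n$ goals that ends in the absorbing non-goal. Thus $p^*=1/2$, and the second action fails surely.

The first action has return at most $1/2$. Turning at the $n$th state has return $\gamma_0^{\,n+2}(1-w_n)$. If the $r_k$ are fixed first, choose $n$ with $w_n<1/4$. For all $\gamma_0$ close to one, every optimal policy then takes the second action.

The same happens in the regime $r_F\to1$, $(1-\gamma_F)/(1-r_F)\to0$ of [1]. With $n=\lceil2/(1-r_F)\rceil$, we have $w_n\le e^{-2}$ and $\gamma_F^{\,n+2}\to1$. So Theorem 3 of [1] also fails when it is read as a statement about limits of optimal policies.

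**The loss $\varepsilon$ cannot be removed.** From a home state, let the action $a\in[0,1/2]$ lead to a goal with probability $a$, to an absorbing failure with probability $a^2$, and back home otherwise. The goal leads back home. Using $a=\varepsilon2^{-k-1}$ after $k$ visits to the goal succeeds with probability at least $1-\varepsilon$, so $p^*=1$. No policy attains this value, because every positive action carries a risk. Similar countable examples show that unbounded memory, such as our counter, is necessary [10, Example 1].

## 7 Conclusions

Letting the two discount factors depend on the number of accepting visits, with a cutoff where needed, reduces LTL planning to discounted optimization on every Borel MDP, to any accuracy. The guarantee covers all optimal policies and all schedules beyond the thresholds. Constant discount factors do not give such a guarantee, even on compact, weakly continuous models.

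The results concern the correctness of the reward. They do not assert that a particular deep RL algorithm reaches the accuracy required by Theorem 3. The thresholds depend on the model, and Theorem 4 shows that this is unavoidable for label-based rewards.

## 8 Appendix

### 8.1 Proof of Theorem 1

We use the following selection theorem [20, Corollary 1]. Let $D$ be a Borel subset of a product of two Borel spaces, with compact sections $D_x$. Let a bounded Borel function on $D$ be upper semicontinuous (u.s.c.) on each section. Then $\{x:D_x\ne\emptyset\}$ is Borel, and on this set a maximizer in $D_x$ can be chosen as a Borel function of $x$.

Let $\mathcal U$ be the class of functions $v:X\to[0,1]$ that are Borel, if the windows are setwise, or u.s.c., if they are weak. In both cases $\mathcal U$ is closed under decreasing limits. Define
$$Hv(x,u)=g(x,u)\int v(x')\,p(dx'\mid x,u),\qquad Bv(x)=\sup_uHv(x,u).$$

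**Lemma 6.** If $v\in\mathcal U$, then $Bv\in\mathcal U$, and a Borel choice of action attains the supremum. If $v_j\in\mathcal U$ decrease to $v$, then $Bv_j$ decrease to $Bv$.

*Proof.* Fix the discrete components $q,T,k$ and the request $e$. As a function of $(s,a)$, the factor $g$ is constant on $G_k$ and zero elsewhere.

In the setwise case, $Hv$ is continuous in $a$ on $G_k(s)$. Indeed, the discrete components of the successor do not depend on $a$, and setwise convergence gives convergence of the integrals of bounded Borel functions.

In the weak case, $Hv$ is u.s.c. on $G_k$. Indeed, $L(s)$ is locally constant there, and the integral of a bounded u.s.c. function is u.s.c. in the measure.

In both cases, $\{u:Hv(x,u)\ge c\}$ is compact for every $c>0$. The selection theorem, applied to $D=\{(x,u):(s,a)\in G_k\}$, gives a Borel maximizer where $D_x\ne\emptyset$. Elsewhere $Hv(x,\cdot)=0$, and any fixed action is a maximizer. In particular, $Bv$ is Borel. In the weak case, for fixed $q,T,k$ and $c>0$, the set $\{s:Bv\ge c\}$ is the projection of the compact set $\{(s,u):Hv\ge c\}$. So $Bv$ is u.s.c.

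Finally, let $c=\lim_jBv_j(x)$. Clearly $c\ge Bv(x)\ge0$. If $c>0$, the sets $\{u:Hv_j(x,u)\ge c\}$ are nonempty, compact and decreasing. A common point $u$ has $Hv(x,u)\ge c$ by bounded convergence. Hence $Bv(x)=c$. ∎

**Part (a).** Fix $w\in\mathcal W$. Let $\mathcal C$ be the class of functions $c$ with $1-c\in\mathcal U$ and $c(x)\le w_k$ for $x$ in stage $k$. For $x$ in stage $k$, define
$$\Psi c(x)=\inf_u\Big[(1-g(x,u))\,w_k+g(x,u)\int c(x')\,p(dx'\mid x,u)\Big].$$
Since $w$ is nonincreasing, every successor $x'$ of $x$ has $c(x')\le w_k$. Therefore
$$\Psi c(x)=w_k-B\big[(w_k-c)^+\big](x),$$
where $(w_k-c)^+\in\mathcal U$ for each fixed $k$. By Lemma 6, $\Psi$ maps $\mathcal C$ into itself, has Borel minimizers, and commutes with increasing limits.

We have
$$\mathbb E^\pi_x[w_K;\theta<t]=\mathbb E^\pi_x\sum_{i<t}\Lambda_i\,(1-g(x_i,u_i))\,w_{k_i}.$$
Backward induction thus gives $C_t(w,\cdot)=\Psi^t0$. These functions increase to some $c_\infty\in\mathcal C$, with $\Psi c_\infty=c_\infty$ and $c_\infty\le C(w,\cdot)$.

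Let $\sigma$ be a Borel minimizer in $\Psi c_\infty$, used as a memoryless policy. Iterating the fixed point equation gives
$$c_\infty(x)=\mathbb E_x^\sigma[w_K;\theta<t]+\mathbb E_x^\sigma[\Lambda_tc_\infty(x_t)]\ge\mathbb E_x^\sigma[w_K;\theta<t].$$
Letting $t\to\infty$ yields $c_\infty(x)\ge\mathbb E^\sigma_x[w_K]\ge C(w,x)$. This proves (a), and also
$$C_t(w,x)\uparrow C(w,x)\qquad\text{for all }w\in\mathcal W,\ x\in X.\tag{8}$$

**Part (b).** We apply Dini's argument in the variable $w$. The space $\mathcal W$ is compact and metrizable in the product topology. Fix $x$, in stage $n$ say.

On the event $\theta<t$ we have $K<n+t$. Hence
$$|C_t(w,x)-C_t(w',x)|\le\max_{k<n+t}|w_k-w'_k|,$$
and $C_t(\cdot,x)$ is continuous.

For each policy, the law of $(\theta,K)$ does not depend on $w$. By dominated convergence,
$$w\mapsto\mathbb E_x^\pi[w_K]=\sum_kw_k\Pr{}^\pi_x(\theta<\infty,\ K=k)$$
is continuous. So the infimum $C(\cdot,x)$ is u.s.c.

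For $c>0$, the sets $\{w:C(w,x)-C_t(w,x)\ge c\}$ are therefore compact. They decrease in $t$, and by (8) their intersection is empty. So one of them is empty, which proves $\eta_t(x)\downarrow0$.

It follows that $C(\cdot,x)$ is continuous, being a uniform limit of continuous functions. The supremum defining $\eta_t$ can thus be taken over a fixed countable dense subset of $\mathcal W$. Hence $\eta_t$ is Borel. ∎

### 8.2 Proof of Theorem 3

Take $\kappa$, $\gamma_k$ and $G_k$ as in the proof of Theorem 2. We construct a second tail bound that does not depend on the $r_k$.

Let $\rho_m$ be the supremum, over paths starting in stage zero, of
$$\sum_{i\ge m}\Lambda_i(1-\gamma_{k_i})\zeta_{k_i}.$$
After $j$ steps within stage $k$ we have $\Lambda_i\le\gamma_k^{\,j}$. So stage $k$ contributes at most $\zeta_k$, and $\rho_0\le\sum_k\zeta_k$. By (3), for every $n\ge1$,
$$\rho_m\le\sum_{k\ge n}\zeta_k+\Big(\sup_k\zeta_k\Big)\frac{\hat\gamma_n^{\,m-n}}{1-\hat\gamma_n}.$$
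Hence $\rho_m\to0$.

Because the windows are setwise, the Borel functions $\eta_t$ belong to $\mathcal U$. By Lemma 6, $B^m\eta_t\downarrow0$ as $t\to\infty$, for each fixed $m$. Consequently
$$\beta'_N:=\min_{0\le m\le N}\big(\rho_m+\mathbb E\,B^m\eta_{N-m}(x_0)\big)\longrightarrow0.$$
In the proof of Theorem 2, choose the $N_j$ so that also $\beta'_{N_j}\le\kappa4^{-j-1}$.

Now fix admissible $r_k$, with weights $w$, and a policy $\pi$ as in the statement. Abbreviate $C(w,x)$ to $C(x)$. By Lemma 3, $C(x)=w_k(1-U^*(x))$ in stage $k$. Together with (2), this gives
$$(1-g(x,u))\,w_k+g(x,u)\int C(x')\,p(dx'\mid x,u)-C(x)=w_k\Delta(x,u).$$
Evaluate this identity at $(x_i,u_i)$, multiply by $\Lambda_i$, take expectations, and sum over $i\ge m$. The terms in $C$ telescope, and $\Lambda_iC(x_i)\le\Lambda_iw_{k_i}\to0$. Using $w_k\le1$ and the hypothesis on $\Delta$, we obtain
$$\mathbb E^\pi[w_K;\theta\ge m]\le\mathbb E^\pi[\Lambda_mC(x_m)]+\rho_m.\tag{9}$$
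On the other hand, conditioning on the history up to time $m$ gives
$$\mathbb E^\pi[w_K;m\le\theta<m+t]\ge\mathbb E^\pi[\Lambda_mC_t(w,x_m)].$$
Subtract this from (9), and apply the definition of $B$ a total of $m$ times. The result is
$$\mathbb E^\pi[w_K;\theta\ge m+t]\le\rho_m+\mathbb E^\pi[\Lambda_m\eta_t(x_m)]\le\rho_m+\mathbb E\,B^m\eta_t(x_0).$$
Thus $\mathbb E^\pi[w_K;\theta\ge N]\le\beta'_N$ for all $N$, and (6) gives $\Pr^\pi(\phi)\ge U^\pi-2\kappa$.

Finally, (9) with $m=0$, together with Lemmas 3 and 4, gives
$$U^\pi\ge\max_{\pi'}U^{\pi'}-\rho_0\ge p^*-\kappa-\sum_k\zeta_k.$$
Since $3\kappa=\varepsilon$, the theorem follows. ∎
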